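\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}

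\begin{document}

\title{Universal Cross-Correlation Networks\\ for Non-Compact Stabilizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A group convolutional network is much smaller when its hidden layers
  live on a homogeneous space $G/H$ instead of the group $G$.
  For non-compact $H$, Fluhr proposed to build such layers from filters
  that are equivariant under conjugation.
  We determine what deep networks of such layers can approximate
  for a large class of affine groups $G=\R^d\rtimes H$,
  allowing all distributional filters that act boundedly on $L^2$.
  For a closed group $H$ of positive diagonal matrices,
  ReLU networks with scalar channels on $\R^d$
  approximate every continuous equivariant operator
  if and only if there is no coordinate all of whose dilations lie in $H$.
  In particular, Riesz networks are universal exactly when $d\ge2$.
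  For the Poincar\'e group of four-dimensional spacetime
  the networks are universal as well, and one fixed filter suffices.
  On an open dense set of inputs, we also identify the closure of the networks
  for all pseudo-orthogonal groups
  and all reductive groups with generically closed orbits.
  The common mechanism is dispersion:
  an equivariant layer can spread a signal out into its Fourier transform,
  where a pointwise non-linearity acts as a filter adapted to the input.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the networks of \citet{CW16}, hidden layers are functions on a group $G$.
\citet{KT18} and \citet{CGW19} moved them to a homogeneous space $B=G/H$
by means of bi-equivariant filters,
a construction that is suited to compact stabilizers $H$.
\citet{Fluhr26} showed that it degenerates for non-compact stabilizers
and replaced bi-equivariance with equivariance under conjugation.
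These results describe a single linear layer.
They leave open whether the reduction from $G$ to $B$ costs expressive power:
if $H$ is not compact, can networks with hidden layers on $B$
still approximate all equivariant maps?

We answer this question for many groups $G=\R^d\rtimes H$ acting on $B=\R^d$.
Two cases have received particular attention in applications.
For dilations, \citet{BSR24} introduced \emph{Riesz networks},
which have no scale axis.
For Lorentz transformations, \citet{ZRW24} introduced steerable networks
for fields on Minkowski space.
We prove that Riesz networks approximate every continuous
translation- and scale-equivariant operator on $L^2$,
uniformly on compact sets, if and only if $d\ge2$
(Corollary~\ref{cor:riesz}).
This is a special case of a necessary and sufficient condition
for arbitrary scaling groups (Theorem~\ref{thm:scaling}).
We also prove universality for the Poincar\'e group of $\R^{1,3}$,
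using scalar channels only (Corollary~\ref{cor:poincare}).
More generally, Theorem~\ref{thm:main} identifies the closure of the networks
for every \emph{dispersive} group $H$,
on all inputs if $d\le4$ and on an open dense set of inputs for any $d$.
For simple groups acting irreducibly this yields a dichotomy:
either the theorem applies or all networks are pointwise maps
(Corollary~\ref{cor:simple}).

Universality for equivariant operators between function spaces was proved by
\citet{Yar22} for translations and for planar rigid motions.
\citet{KS20} treat integral transforms with respect to an invariant measure,
and they name translations combined with scalings
as a case beyond their method.
On Minkowski space an invariant measure exists,
but a non-zero integrable invariant kernel does not.
The universality theorems for Lorentz symmetry
by \citet{BAO20} and \citet{VHS21} concern finitely many vectors
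rather than fields.
We are not aware of an earlier universality theorem for Riesz networks
or for Poincar\'e-equivariant networks on fields.

The difficulty is that no equivariant linear layer smooths or localizes,
as this would single out a scale or a rest frame.
Nor is there a layer that averages over $B$,
the operation from which \citet{LLS23} derive universality of neural operators.
We show that deep networks recover both operations in the limit.
After fixing the setting in Section~\ref{sec:networks},
we turn approximation into a question of measurability
in Section~\ref{sec:features}.
In Section~\ref{sec:farField} we use the far field of a dispersive wave
to produce Gaussian filters whose covariance is read off from the input.
The universality theorems follow in Section~\ref{sec:universality},
and Section~\ref{sec:other} discusses their limits.

\section{Networks of Cross-Correlations}
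\label{sec:networks}

Consider first the plane together with its translations and dilations.
A non-zero continuous filter of compact support has a definite size,
so it cannot commute with dilations.
The singular filter in
\[
  f\longmapsto \mathrm{p.v.}\int_{\R^2} f(\,\cdot+y)\,\frac{y_j}{|y|^3}\,dy
\]
has no definite size, and this operator does commute with them.
Up to a constant it is the $j$th Riesz transform.
Our layers will be operators of this kind.

\subsection{Generalization to Affine Groups}

Let $d\ge1$, let $H\subseteq\mathrm{GL}_d(\R)$ be a closed subgroup,
and let $G\coloneqq\R^d\rtimes H$ act on $B\coloneqq\R^d$ by $(y,h).x=hx+y$.
An invertible affine map $g$ acts on functions by $(g.f)(x)=f(g^{-1}.x)$.
We use the unitary Fourier transform
$\hat w(\xi)=(2\pi)^{-d/2}\int e^{-i\langle\xi,x\rangle}w(x)\,dx$,
and $m(D)$ denotes the operator that multiplies $\hat w$ by $m$.

For trivial bundles, a cross-correlation in the sense of \citet{Fluhr26} is
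\[
  (\omega\star f)(x)=\int_G\omega(k,x)f(k.x)\,d\mu_x(k),
\]
where $\omega(gkg^{-1},g.x)=\omega(k,x)$
and conjugation by $g$ carries $\mu_x$ to $\mu_{g.x}$.
There $\omega$ is continuous and $\omega(-,x)$ has compact support.
For non-compact linear groups $H$ these two requirements have to be dropped.
Indeed, $\omega(-,0)$ is invariant under $(y,a)\mapsto(hy,hah^{-1})$.
If it is non-zero, then an open set of vectors $y$ has bounded $H$-orbits,
and so $H$ is compact.

We keep the equivariance under conjugation,
but we replace the measures $\omega(-,x)\mu_x$
with one tempered distribution $\omega$ on the subgroup of translations.
The constraint then reads $h_*\omega=\omega$ for all $h\in H$,
and the cross-correlation is $m(D)$ for
$m(\xi)=\int e^{i\langle\xi,y\rangle}\omega(dy)$.
Boundedness on $L^2$ leads to the following.

\begin{definition}[Symbols]
  We write $\cS_H$ for the algebra of all $m\in L^\infty(\R^d,\C)$
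  with $m(h^\top\xi)=m(\xi)$ almost everywhere for each $h\in H$.
  We write $\cS_H^{\R}$ for the subset where $m(-\xi)=\overline{m(\xi)}$,
  i.e.\ where $m(D)$ preserves real functions.
\end{definition}

We have $\cS_H=\cS_H^\R+i\cS_H^\R$,
and the operators $m(D)$ with $m\in\cS_H$ are precisely
the bounded linear $G$-equivariant operators on $L^2(B,\C)$.

\subsection{Networks and Their Symmetries}

We fix a number $r\ge1$ of input channels and put $X\coloneqq L^2(B,\R^r)$.
Output channels can be treated one at a time, so we only consider one.

\begin{definition}[Networks]
  The space $\cN$ of \emph{networks} is the smallest real vector space of maps
  $X\to L^2(B,\R)$ that contains the maps $f\mapsto f_j$ for $1\le j\le r$
  and that contains, along with any $N$, the maps
  \[
    f\mapsto m(D)Nf\quad(m\in\cS_H^\R)
    \qquad\text{and}\qquad
    f\mapsto (Nf-c)_+\quad(c\ge0).
  \]
\end{definition}

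Here $s_+=\max(s,0)$.
As $s=s_+-(-s)_+$, each network is an ordinary feed-forward ReLU network
with finitely many layers and channels,
and each channel is a scalar function on $B$.
Networks are Lipschitz maps and they vanish at $0$.

Networks may have more symmetry than was asked for. Let
\[
  \widetilde H\coloneqq
  \{a\in\mathrm{GL}_d(\R)\mid m\circ a^\top=m\text{ for all }m\in\cS_H\}
  \quad\text{and}\quad
  \widetilde G\coloneqq\R^d\rtimes\widetilde H.
\]
Then every network is $\widetilde G$-equivariant.
For example, $H=\mathrm{SO}(3)$ gives $\widetilde H=\mathrm O(3)$.
In our main applications we will have $\widetilde H=H$.

\begin{definition}[Universality]
  Let $X'\subseteq X$ be $\widetilde G$-invariant.
  The networks are \emph{universal on $X'$} if
  for every continuous $\widetilde G$-equivariant map $T\colon X'\to L^2(B,\R)$,
  every compact $K\subseteq X'$, and every $\varepsilon>0$
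  there is an $N\in\cN$ with $\sup_{f\in K}\|Tf-Nf\|_2<\varepsilon$.
\end{definition}

\subsection{Dispersive Groups}

\begin{definition}[Dispersive Groups]
  A \emph{phase} for $H$ is a smooth function $q\colon O\to\R$
  on an $H^\top$-invariant open cone $O\subseteq\R^d$ of full measure such that
  \begin{enumerate}[(i)]
  \item $e^{iq}$ is $H^\top$-invariant,
  \item $\nabla q$ is injective and the Hessian $q''$ is invertible on $O$, and
  \item $\nabla q$ is positively homogeneous of some degree.
  \end{enumerate}
  We call $H$ \emph{dispersive} if it has a phase.
\end{definition}

The cone $O$ need not be connected.
Being dispersive does not depend on the choice of a basis of $\R^d$.

\begin{examples}
  \label{ex:dispersive}
  \leavevmode
  \begin{enumerate}[(i)]
  \item The quadratic form
    $Q(\xi)=\xi_1^2+\dots+\xi_p^2-\xi_{p+1}^2-\dots-\xi_d^2$
    is a phase for every closed subgroup of $\mathrm O(p,d-p)$.
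    For the full group, the symbol $\arctan Q$ shows that $\widetilde H=H$.
    The same holds for the orthochronous Lorentz group $\mathrm O^+(1,d-1)$,
    for which the indicator function of the forward cone is a symbol too.
  \item Let $H\subseteq\mathrm{GL}_2(\R)$ be generated by all dilations
    and the rotation by $2\pi/n$.
    On the complement of $n$ equally spaced rays, $q(\xi)=n\arg\xi$ is a phase,
    since $\nabla q$ is an inversion followed by a rotation.
    The symbol $e^{iq}$ shows that $\widetilde H=H$.
  \end{enumerate}
\end{examples}

By a \emph{scaling group} we mean a group
$H=\{\operatorname{diag}(e^{s_1},\dots,e^{s_d})\mid s\in\Lambda\}$,
where $\Lambda$ is a closed subgroup of $\R^d$.
This covers isotropic, parabolic, and dyadic scalings.

\begin{lemma}
  \label{lem:scaling}
  For a scaling group we have $\widetilde H=H$.
  If $\Lambda$ contains no coordinate axis, then $H$ is dispersive.
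\end{lemma}

\begin{proof}
  Let $\Lambda^\perp$ be the group of all $c\in\R^d$
  with $\langle c,\Lambda\rangle\subseteq2\pi\Z$,
  so that $\Lambda^{\perp\perp}=\Lambda$ by Pontryagin duality.
  Put $q_c(\xi)\coloneqq\sum_jc_j\log|\xi_j|$.
  The functions $\sgn\xi_j$, as well as $e^{iq_c}$ for $c\in\Lambda^\perp$,
  belong to $\cS_H$.
  A matrix preserving the former is positive diagonal,
  and if it also preserves the latter,
  then its logarithm lies in $\Lambda^{\perp\perp}$. Hence $\widetilde H=H$.

  If $\Lambda$ contains no axis, then for each $j$ there is a
  $c^{(j)}\in\Lambda^\perp$ whose $j$th entry is non-zero.
  For a large integer $n$, no entry of $c\coloneqq\sum_jn^jc^{(j)}$ vanishes.
  Then $\nabla q_c(\xi)=(c_j/\xi_j)_j$,
  and $q_c$ is a phase on the complement of the coordinate hyperplanes.
\end{proof}

A further source of phases is the minimal length along an orbit,
as studied by \citet{KN79}.

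\begin{lemma}
  \label{lem:reductive}
  Suppose that $H$ is semialgebraic, that $H^\top=H$,
  and that almost every vector has a closed $H$-orbit.
  Then $H$ is dispersive.
\end{lemma}

\begin{proof}
  The function $q(\xi)\coloneqq\frac12\inf_{h\in H}|h\xi|^2$
  is semialgebraic, invariant, and homogeneous of degree two.
  Let $O$ be the largest open set on which $q$ is smooth
  and the infimum is attained.
  It is an invariant cone.
  It has full measure, because a semialgebraic function is smooth
  off a closed null set and a semialgebraic null set has null closure.
  Each point of $O$ has the form $h\xi$, where $h\in H$
  and $\xi\in O$ has minimal length in its orbit.
  As $q\le\frac12|\cdot|^2$ with equality at $\xi$, we have $\nabla q(\xi)=\xi$.
  By invariance, $\nabla q(h\xi)=(h^\top)^{-1}\xi$.
  So $\nabla q$ is a smooth involution of $O$, and hence a diffeomorphism.
\end{proof}

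\section{Features and Adaptive Symbols}
\label{sec:features}

Our constructions involve several nested limits.
The following lemma allows us to take them separately for each input.
Let $K\subseteq X$ be compact and put $K^*\coloneqq K\setminus\{0\}$.

\begin{lemma}
  \label{lem:duality}
  Let $T\colon K\to L^2(B,\R)$ be continuous, with $T0=0$ if $0\in K$.
  Suppose that for every finite Borel measure $\mu$ on $K^*$
  the map $T$ lies in the closure of $\cN$ in $L^2(K^*\times B,\mu\otimes dx)$.
  Then $T$ is a uniform limit of networks on $K$.
\end{lemma}

\begin{proof}
  Let $\lambda$ be a continuous linear form on $C(K,L^2)$ vanishing on $\cN$.
  This space embeds isometrically into $C(K\times\mathbb B)$,
  where $\mathbb B$ is the unit ball of $L^2$ with its weak topology.
  So the theorems of Hahn--Banach and Riesz give a finite measure $\mu$ on $K$
  with $|\lambda(S)|\le\int\|Sf\|_2\,d\mu(f)$ for all $S$.
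  We apply this to $S=T-N$, which vanishes at $0$.
  The hypothesis and the Cauchy--Schwarz inequality give $\lambda(T)=0$.
  The claim follows from the Hahn--Banach theorem.
\end{proof}

\subsection{Features}

We now fix $K$ and $\mu$,
and we endow $\Omega\coloneqq K^*\times B$ with the measure $\mu\otimes dx$.
For a measurable function $w$ on $\Omega$ we write $w_f\coloneqq w(f,-)$.
Functions are identified when they agree almost everywhere,
and operators on $L^2(B)$ are applied to each $w_f$ separately.

\begin{definition}[Features]
  Let $\cU$ be the closure of $\cN+i\cN$ in $L^2(\Omega)$,
  and let $\cA$ be its closure
  with respect to convergence in measure on sets of finite measure.
  The elements of $\cA$ are called \emph{features}.
  We write $\cA_2$ for the space of features $w$
  with $w_f\in L^2(B)$ for almost every $f$.
\end{definition}

The limit of a sequence of features is a feature
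if the sequence converges almost everywhere,
or if it converges in $L^2(B)$ for almost every $f$.

\begin{lemma}
  \label{lem:features}
  \leavevmode
  \begin{enumerate}[(i)]
  \item For $w,w_1,\dots,w_k\in\cA$ and any Borel function
    $\phi\colon\C^k\to\C$ we have $\phi(w_1,\dots,w_k)\,w\in\cA$.
  \item We have $\cA\cap L^2(\Omega)=\cU$.
  \item For $m\in\cS_H$ the operator $m(D)$ preserves $\cA_2$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The real elements of $\cU$ form a closed subspace
  that is preserved by $w\mapsto(w-c)_+$ for $c\ge0$.
  So they form a vector lattice that is preserved by $w\mapsto\min(w,1)$.
  The sets $Z$ with $1_Z\in\cU$ therefore form a ring,
  which is closed under countable unions of finite measure.
  It contains $\{w>c\}$ for real $w\in\cU$ and $c>0$,
  since $\min(j(w-c)_+,1)\to1_{\{w>c\}}$ in $L^2(\Omega)$.
  As $\cU$ is separable, this ring contains an increasing sequence $(S_j)$
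  such that all elements of $\cU$ vanish off $S\coloneqq\bigcup_jS_j$.
  Let $\Sigma$ be the $\sigma$-algebra of all $Z\subseteq S$
  such that each $Z\cap S_j$ lies in the ring.
  Then $\cU=L^2(S,\Sigma)$,
  and $\cA$ consists of all $\Sigma$-measurable functions on $S$,
  extended by zero.
  This proves (i) and (ii).

  For $w\in\cA_2$, the restrictions of $w$ to the sets $S_j\cap\{|w|\le j\}$
  lie in $\cU$, and they converge to $w$ in $L^2(B)$ for almost every $f$.
  As $m(D)$ preserves $\cU$, we obtain (iii).
\end{proof}

\begin{remark}
  \label{rem:few}
  Suppose we only allow networks to use finitely many fixed operators $m_j(D)$,
  each of them self-adjoint or skew-adjoint,
  and that every $m\in\cS_H$ is a Borel function of the $m_j$.
  The orthogonal projection onto the resulting space $\cU$
  commutes with each $m_j(D)$.
  By the spectral theorem, $\cU$ is then preserved by $m(D)$ for all $m\in\cS_H$.
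  So $\cU$ is unchanged,
  and all universality results below hold for these restricted networks.
\end{remark}

\subsection{Adaptive Symbols}

Next we consider symbols that depend on the input.
Let $\mathcal M$ be the set of bounded measurable functions
$a\colon K^*\times\R^d\to\R$ such that $f\mapsto a_f(D)w_f$
lies in $\cA_2$ for every $w\in\cA_2$.
This is a unital algebra.
By Plancherel's theorem and dominated convergence,
it is closed under bounded convergence almost everywhere.
The monotone class theorem shows that $\mathcal M$ consists of
all bounded real functions that are measurable
with respect to the $\sigma$-algebra generated by $\mathcal M$.

\begin{definition}[Adaptive Symbols]
  A real function on $K^*\times\R^d$, bounded or not, is \emph{adaptive}
  if it is measurable with respect to this $\sigma$-algebra.
\end{definition}

Borel functions of adaptive functions are adaptive, and so are pointwise limits.
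Bounded adaptive functions act on $\cA_2$ as Fourier multipliers.
If an adaptive function $a$ depends on $f$ alone,
then truncation shows that $aw\in\cA_2$ for all $w\in\cA_2$.

\section{Far Fields as Fourier Transforms}
\label{sec:farField}

A free quantum particle observed at a late time $t$ is found near $t\xi$
with a probability density proportional to $|\hat w(\xi)|^2$,
where $w$ is its initial state \citep{Dol69}.
A pointwise operation performed at time $t$
is thus an operation on the Fourier transform of $w$.
For a dispersive group, both such an evolution and its inverse
are equivariant layers.
We first record the version of this classical fact that we need.

\subsection{Non-Linearities in the Far Field}

\begin{lemma}[Far Fields]
  \label{lem:farField}
  Let $q$ be a phase, let $J\coloneqq|\det q''|^{-1/2}$,
  and let $U_t\coloneqq e^{-itq(D)}$.
  For $w\in L^2(B)$ the following holds as $t\to\infty$ through the integers.
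  \begin{enumerate}[(i)]
  \item We have $t^{d/2}|U_tw|(t\nabla q(\xi))\to J(\xi)|\hat w(\xi)|$
    locally in measure.
  \item Let $a_t$ be uniformly bounded measurable functions on $B$
    with $a_t(t\nabla q(\xi))\to a(\xi)$ locally in measure.
    Then $U_t^{-1}(a_tU_tw)\to a(D)w$ in $L^2(B)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Put $\vartheta_t(\xi)\coloneqq
  t(\langle\xi,\nabla q(\xi)\rangle-q(\xi))-\frac\pi4\sgn q''(\xi)$,
  where $\sgn q''$ is the signature.
  We define $W_t\colon L^2(O)\to L^2(B)$ by
  \[
    (W_t\varphi)(t\nabla q(\xi))\coloneqq
    t^{-d/2}J(\xi)e^{i\vartheta_t(\xi)}\varphi(\xi)
  \]
  and by $W_t\varphi\coloneqq0$ off $t\nabla q(O)$.
  By the change of variables formula, $W_t$ is an isometry with adjoint
  \begin{equation}
    \label{eq:adjoint}
    (W_t^*w)(\xi)=t^{d/2}J(\xi)^{-1}e^{-i\vartheta_t(\xi)}w(t\nabla q(\xi)).
  \end{equation}
  Suppose first that $\hat w\in C_c^\infty(O)$. For $\xi\in O$ we have
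  \[
    (U_tw)(t\nabla q(\xi))=(2\pi)^{-d/2}\int_O
    e^{it(\langle\nabla q(\xi),\eta\rangle-q(\eta))}\hat w(\eta)\,d\eta.
  \]
  The exponent has the single critical point $\eta=\xi$, which is non-degenerate.
  The stationary phase formula \citep[Theorems 7.7.1 and 7.7.5]{Hor90}
  shows that the right-hand side equals
  $t^{-d/2}J(\xi)e^{i\vartheta_t(\xi)}\hat w(\xi)+o(t^{-d/2})$.
  So $W_t^*U_tw\to\hat w$ pointwise.
  Being bounded in $L^2$, this sequence also converges weakly. Hence
  \begin{equation}
    \label{eq:farField}
    \|U_tw-W_t\hat w\|_2^2
    =2\|w\|_2^2-2\operatorname{Re}\langle W_t^*U_tw,\hat w\rangle
    \longrightarrow0.
  \end{equation}
  By density, \eqref{eq:farField} holds for all $w\in L^2(B)$.
  It implies $W_t^*U_tw\to\hat w$ in $L^2$,
  which gives (i) in view of \eqref{eq:adjoint}.
  For (ii) we compute, up to errors tending to zero in $L^2$,
  \[
    a_tU_tw
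    \stackrel{\eqref{eq:farField}}{\approx}a_tW_t\hat w
    =W_t\big(a_t(t\nabla q)\,\hat w\big)
    \approx W_t(a\hat w)
    \stackrel{\eqref{eq:farField}}{\approx}U_t\,a(D)w.
    \qedhere
  \]
\end{proof}

The weight $J$ need not be invariant.
We remove it by superimposing the far fields of two different phases.

\begin{proposition}
  \label{prop:spectrum}
  Let $H$ be dispersive.
  Let $u,w\in\cA_2$ be such that $u_f$ and $w_f$ are integrable
  and $\hat u_f(0)\neq0$ for almost every $f$. Then the functions
  \[
    \frac{|\hat w_f(\xi/k)|}{|\hat u_f(0)|}\quad(k=1,2,\dots)
    \qquad\text{and}\qquad
    \frac{|\hat w_f(0)|}{|\hat u_f(0)|}
  \]
  are adaptive.
\end{proposition}

\begin{proof}
  Let $q$ be a phase. Then $q_k(\xi)\coloneqq kq(\xi/k)$ is a phase as well,
  and $\nabla q_k(\xi)=\nabla q(\xi/k)$.
  For integers $t$, the symbols $e^{\pm itq}$ and $e^{\pm itq_k}$ lie in $\cS_H$.
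  Put $a_t\coloneqq\arctan\big(t^{d/2}|e^{-itq(D)}w|\big)$.
  By Lemma~\ref{lem:features} we have
  \begin{equation}
    \label{eq:sandwich}
    e^{itq_k(D)}\big(a_t\,e^{-itq_k(D)}w'\big)\in\cA_2
    \quad\text{for all }w'\in\cA_2.
  \end{equation}
  For almost every $f$, Lemma~\ref{lem:farField}(i) for the phase $q$ gives
  \[
    (a_t)_f(t\nabla q_k(\xi))\longrightarrow
    a_f(\xi)\coloneqq\arctan\big(J(\xi/k)\,|\hat w_f(\xi/k)|\big)
  \]
  locally in measure.
  By Lemma~\ref{lem:farField}(ii) for the phase $q_k$,
  the features \eqref{eq:sandwich} converge in $L^2(B)$ to $a_f(D)w'_f$.
  So $a$ is adaptive.
  As $J$ is homogeneous, it follows that $J(\xi)|\hat w_f(\xi/k)|$ is adaptive.
  As $\hat w_f$ is continuous, we may let $k\to\infty$ to see that
  $J(\xi)|\hat w_f(0)|$ is adaptive.
  The same applies to $u$, and $J$ cancels in the quotients.
\end{proof}

\subsection{A Euclidean Structure for Each Input}

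For $f\in X\setminus\{0\}$ we define
\begin{align*}
  u_f&\coloneqq\min(|f|^2,1),
  &\rho_f&\coloneqq\frac{u_f*u_f(-\,\cdot)}{(\int u_f)^2},\\
  v_f&\coloneqq\rho_f*u_f,
  &\chi_f&\coloneqq\Big(\frac{v_f}{\max v_f}-\frac12\Big)_+.
\end{align*}
Both $u_f$ and the probability density $\rho_f$ lie in $L^1\cap L^2$.
So $v_f$ is integrable, continuous, and vanishes at infinity,
and $\chi_f$ is a non-zero continuous function of compact support.
Let $b_f\in B$ be the mean and let $C_f$ be the covariance matrix
of the density $\chi_f/\int\chi_f$. Then $C_f$ is positive definite.

\begin{lemma}
  \label{lem:canonical}
  The maps sending $f$ to $v_f\in L^2$, to $b_f$, and to $C_f$
  are continuous on $X\setminus\{0\}$, and $\|v_f\|_2\le\|f\|_2$.
  For any invertible affine map $g$ with linear part $a$ we have
  \[
    v_{g.f}=g.v_f,\qquad b_{g.f}=g.b_f,\qquad C_{g.f}=aC_fa^\top.
  \]
\end{lemma}

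\begin{proof}
  We have $|u_f-u_{f'}|\le|f-f'|\min(2,|f|+|f'|)$.
  So $u_f$, and hence $\rho_f$, depends continuously on $f$ in $L^1\cap L^2$.
  Thus $v_f$ depends continuously on $f$ in $L^2$ and in the supremum norm.
  For $f'$ near $f$, the function $\chi_{f'}$ is uniformly close to $\chi_f$
  and supported in the compact set $\{v_f\ge\frac14\max v_f\}$.
  This proves continuity.
  Moreover, $\|v_f\|_2\le\|u_f\|_2\le\|f\|_2$.
  Finally, $u_{g.f}=g.u_f$,
  and the measure $\rho_{g.f}\,dx$ is the pushforward of $\rho_f\,dx$ along $a$.
  So $v_{g.f}=g.v_f$ and $\chi_{g.f}=g.\chi_f$.
\end{proof}

For $s>0$ let $\Theta_s$ be the operator that convolves $w_f$
with the centered Gaussian density of covariance $sC_f$.

\begin{proposition}[Adaptive Gaussian Filters]
  \label{prop:heat}
  If $H$ is dispersive, then $\Theta_s$ preserves $\cA_2$.
\end{proposition}

\begin{proof}
  We have $u=\sum_jf_j^2\min(1,|f|^{-2})\in\cA_2$
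  by Lemma~\ref{lem:features}(i).
  Convolution with $\rho_f$ has the bounded symbol
  $|\hat u_f(\xi)|^2/\hat u_f(0)^2$,
  which is adaptive by Proposition~\ref{prop:spectrum}. So $v\in\cA_2$.
  For rational $c>0$ we apply the same proposition to $w=(v-c)_+$.
  The adaptive function $\hat w_f(0)/\hat u_f(0)$ is positive
  exactly when $\max v_f>c$.
  Therefore $\max v_f$ is adaptive, and $\chi\in\cA_2$.
  A third application, with $\chi$ in the role of both functions, shows that
  \[
    \langle\xi,C_f\xi\rangle=\lim_{k\to\infty}
    k^2\Big(1-\frac{|\hat\chi_f(\xi/k)|^2}{\hat\chi_f(0)^2}\Big)
  \]
  is adaptive.
  Hence so is the symbol $e^{-s\langle\xi,C_f\xi\rangle/2}$ of $\Theta_s$.
\end{proof}

\subsection{Moment Polynomials}

We now pass to the coordinates
\[
  z=z_f(x)\coloneqq C_f^{-1/2}(x-b_f).
\]
Normalization by moments is a classical device \citep{RSV96},
and explicit canonicalization is a known route to universality \citep{KMZ23}.
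Our networks have no canonicalization step, however,
so each function we use has to be shown to be a feature.

We write $w_f^\circ\coloneqq w_f\circ z_f^{-1}$
and $f^\circ\coloneqq f\circ z_f^{-1}$.
In these coordinates $\Theta_s$ becomes $e^{s\Delta/2}$,
where $\Delta$ is the Laplacian in $z$,
and $m(D)$ becomes $m_f^\circ(D)$
with $m_f^\circ(\zeta)\coloneqq m(C_f^{-1/2}\zeta)$.
We call $w$ \emph{rapidly decreasing}
if $(1+|z|)^jw_f^\circ\in L^2$ for all $j$ and $f$. In this case we put
\[
  (\Pi_kw)_f^\circ(z)\coloneqq\int\langle z,y\rangle^kw_f^\circ(y)\,dy
  \qquad(k\ge0).
\]

\begin{lemma}
  \label{lem:moments}
  Let $H$ be dispersive. Then $1$ and $|z|^2$ are features.
  If $w$ is a rapidly decreasing feature, then $\Pi_kw$ is a feature.
  If $P$ is a feature that is a polynomial in $z$ for each $f$,
  then $\Delta P$ is a feature.
\end{lemma}

\begin{proof}
  The feature $\Theta_1\chi$ is positive everywhere.
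  By Lemma~\ref{lem:features}(i) we get $1\in\cA$,
  so all Borel functions of features are features.
  Let $w$ be a rapidly decreasing feature.
  By Proposition~\ref{prop:heat},
  $\int e^{-\tau|z-y|^2}w_f^\circ(y)\,dy$ is a feature for each $\tau>0$.
  Differentiating in $\tau$ and letting $\tau\to0$, we obtain the features
  \begin{equation}
    \label{eq:distanceMoments}
    \int|z-y|^{2k}w_f^\circ(y)\,dy\qquad(k\ge0).
  \end{equation}
  For $w=\chi$, the quotient of the cases $k=1$ and $k=0$ is $|z|^2+d$.
  So $|z|^2$ is a feature,
  and \eqref{eq:distanceMoments} also applies to $|z|^{2j}w$.
  Expanding the $k$th power of $2\langle z,y\rangle=|z|^2+|y|^2-|z-y|^2$
  shows that $\Pi_kw\in\cA$.
  Finally, $e^{s\Delta/2}P$ is the pointwise limit of the features
  $\Theta_s(e^{-\varepsilon|z|^2}P)$ as $\varepsilon\to0$,
  and its derivative at $s=0$ is $\frac12\Delta P$.
\end{proof}

Let $\gamma\coloneqq e^{-|z|^2/2}$,
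and let $\mathcal D$ be the set of the rapidly decreasing real functions
\[
  \gamma\cdot f_j\quad(1\le j\le r)
  \qquad\text{and}\qquad
  \gamma\cdot m(D)\gamma\quad(m\in\cS_H^\R).
\]

\begin{definition}[Moment Polynomials]
  Let $\cP$ be the smallest unital real algebra of functions
  on $(X\setminus\{0\})\times B$ that is closed under $\Delta$
  and contains $|z|^2$ as well as $\Pi_kw$
  for all $w\in\mathcal D$ and $k\ge0$.
\end{definition}

The algebra $\cP$ is spanned by homogeneous polynomials in $z$
with coefficients depending on $f$.
The coefficients of $\Pi_kw$ are integrals of $f_j^\circ$ or of $m_f^\circ$
against fixed Schwartz functions,
so they are continuous in $f$ by Lemma~\ref{lem:canonical}.
Thus all elements of $\cP$ are continuous.
If $H$ is dispersive, then they are features by Lemma~\ref{lem:moments}.

\section{Equivariant Operators as Limits of Networks}
\label{sec:universality}

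\subsection{Separation of Orbits}

We call an input $f\neq0$ \emph{framed}
if every linear form on $\R^d$ is equal to $P_f^\circ$
for some $P\in\cP$ that is homogeneous of degree one.

\begin{lemma}
  \label{lem:separation}
  Let $f,f'\in X\setminus\{0\}$ and $x,x'\in B$
  satisfy $P(f,x)=P(f',x')$ for all $P\in\cP$.
  If $f$ is framed or if $d\le4$,
  then there is a $g\in\widetilde G$ with $g.f=f'$ and $g.x=x'$.
\end{lemma}

\begin{proof}
  We apply Proposition~\ref{prop:rigidity} of the appendix
  to the algebra of pairs $(P_f^\circ,P_{f'}^\circ)$ with $P\in\cP$.
  It provides an $R\in\mathrm O(d)$ with $Rz_f(x)=z_{f'}(x')$
  and $P_{f'}^\circ\circ R=P_f^\circ$ for all $P\in\cP$.
  For $w\in\mathcal D$, the functions $w_{f'}^\circ\circ R$ and $w_f^\circ$
  thus have the same moments.
  Both are products of $\gamma$ with a function in $L^2$,
  so they agree by the completeness of the Hermite functions.
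  Dividing by $\gamma$, and taking Fourier transforms in the second case, we get
  \[
    f'^\circ\circ R=f^\circ
    \qquad\text{and}\qquad
    m_{f'}^\circ\circ R=m_f^\circ\quad\text{for all }m\in\cS_H^\R.
  \]
  The affine map $g\coloneqq z_{f'}^{-1}\circ R\circ z_f$
  satisfies $g.x=x'$, and $g.f=f'$ by the first equation.
  Its linear part is $a=C_{f'}^{1/2}RC_f^{-1/2}$,
  and the second equation says $m\circ a^\top=m$. So $a\in\widetilde H$.
\end{proof}

\begin{proposition}
  \label{prop:criterion}
  Let $H$ be dispersive and let $X'\subseteq X$ be $\widetilde G$-invariant.
  If all non-zero $f\in X'$ are framed or if $d\le4$,
  then the networks are universal on $X'$.
\end{proposition}

\begin{proof}
  Let $T\colon X'\to L^2(B,\R)$ be continuous and $\widetilde G$-equivariant.
  If $0\in X'$, then $T0$ is translation invariant and hence zero.
  We fix a compact $K\subseteq X'$ and a finite measure $\mu$ on $K^*$,
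  and we view $T$ as an element of $L^2(\Omega)$.
  By Lemma~\ref{lem:canonical},
  the function $\Theta_sT$ is continuous on $(X'\setminus\{0\})\times B$
  and invariant under the diagonal action of $\widetilde G$.
  By Lemma~\ref{lem:separation},
  it takes the same value at any two points that $\cP$ does not separate.
  So by the Stone--Weierstrass theorem,
  it is a uniform limit of elements of $\cP$ on each compact subset of $\Omega$.
  As $\Omega$ is $\sigma$-compact, $\Theta_sT$ is a feature.
  Letting $s\to0$, we see that $T$ is a feature.
  Now Lemmas~\ref{lem:features}(ii) and~\ref{lem:duality} complete the proof.
\end{proof}

\subsection{Dispersive Groups and the Poincar\'e Group}

Let $X_0$ be the set of all $f\neq0$ for which the vectors
\[
  \ell_j(f)\coloneqq\int y\,|y|^{2j}e^{-|y|^2/2}f_1^\circ(y)\,dy
  \qquad(0\le j<d)
\]
form a basis of $\R^d$. This set does not depend on $H$.

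\begin{lemma}
  \label{lem:generic}
  The set $X_0$ is open, dense, and invariant under all invertible affine maps.
  Each of its elements is framed.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:canonical} the vectors $\ell_j$ are continuous in $f$,
  and an affine map changes $f^\circ$ only by an orthogonal transformation.
  So $X_0$ is open and invariant. Its elements are framed, since
  \[
    \Delta^j\,\Pi_{2j+1}(\gamma f_1)=(2j+1)!\,\langle z,\ell_j(f)\rangle.
  \]
  Any input is close to an input $f$ with $f_1=2$ on some small ball $Z$.
  Adding to $f_1$ a function $\varphi\in L^\infty(Z)$ with $|\varphi|\le1$
  does not change $u_f$, and hence it does not change $z_f$.
  The $d^2$ functions $y_i|y|^{2j}$ are linearly independent on every open set.
  So the matrix $(\ell_0,\dots,\ell_{d-1})$ changes
  by a surjective linear function of $\varphi$,
  and an arbitrarily small $\varphi$ makes it invertible.
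\end{proof}

\begin{theorem}[Universality for Dispersive Groups]
  \label{thm:main}
  Let $H\subseteq\mathrm{GL}_d(\R)$ be dispersive.
  Then the networks are universal on the open dense set $X_0$.
  If $d\le4$, then they are universal on all of $X$.
\end{theorem}

\begin{proof}
  This follows from Proposition~\ref{prop:criterion}
  and Lemma~\ref{lem:generic}.
\end{proof}

\begin{corollary}[Poincar\'e Group]
  \label{cor:poincare}
  Let $\Box$ be the wave operator on $\R^{1,3}$.
  Every continuous map $L^2(\R^{1,3},\R^r)\to L^2(\R^{1,3},\R)$
  that is equivariant under $\R^4\rtimes\mathrm O(1,3)$
  is, uniformly on compact sets, a limit of networks
  whose only non-pointwise operation is $\arctan\Box$.
  The corresponding statement for $\mathrm O(p,d-p)$
  holds on $X$ if $d\le4$, and on $X_0$ for all $d$.
\end{corollary}

\begin{proof}
  By Examples~\ref{ex:dispersive}(i),
  the group $H=\mathrm O(p,d-p)$ is dispersive and $\widetilde H=H$.
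  It is transitive on each level set $\{Q=c\}$ with $c\neq0$,
  so each symbol is a Borel function of $\arctan Q$.
  Now apply Theorem~\ref{thm:main} and Remark~\ref{rem:few}.
\end{proof}

For the next corollary we use two results from invariant theory.
By the tables of \citet{AVE67} and \citet{Ela72},
an irreducible representation of a connected simple complex algebraic group
has a reductive generic stabilizer,
with the following exceptions and their duals:
\begin{equation}
  \label{eq:exceptions}
  (\mathrm{SL}_n,\C^n),\quad(\mathrm{Sp}_{2n},\C^{2n}),\quad
  (\mathrm{SL}_{2n+1},\textstyle\bigwedge^2\C^{2n+1}),\quad
  (\mathrm{Spin}_{10},\C^{16}).
\end{equation}
Each exception has an open orbit whose complement has codimension at least two.
By \citet{Pop70}, a representation of a semisimple group
with reductive generic stabilizer has closed generic orbits.

\begin{corollary}[Dichotomy for Simple Groups]
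  \label{cor:simple}
  Let $H$ be the identity component of the group of real points
  of a connected simple algebraic subgroup of $\mathrm{GL}_d(\C)$
  that is defined over $\R$ and acts irreducibly on $\C^d$.
  If this representation or its dual is listed in \eqref{eq:exceptions},
  then every network is a pointwise map.
  Otherwise the networks are universal on $X_0$.
\end{corollary}

\begin{proof}
  After a change of basis we have $H^\top=H$ \citep{Mos55}.
  In the exceptional cases, the real points of the open orbit
  form a connected set of full measure in which all $H$-orbits are open.
  So they form a single $H$-orbit, and all symbols are constant.
  In the other cases almost every real vector has a closed complex orbit,
  and hence a closed $H$-orbit \citep[Proposition 2.3]{BHC62}.
  So Lemma~\ref{lem:reductive} and Theorem~\ref{thm:main} apply.
\end{proof}

\subsection{Scaling Groups and Riesz Networks}

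\begin{theorem}[Universality for Scaling Groups]
  \label{thm:scaling}
  Let $H$ be the scaling group associated to a closed subgroup
  $\Lambda\subseteq\R^d$. Then the following are equivalent.
  \begin{enumerate}[(i)]
  \item Every continuous $G$-equivariant map $X\to L^2(B,\R)$
    is a limit of networks, uniformly on compact sets.
  \item The group $\Lambda$ contains no coordinate axis.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Assume (ii). By Lemma~\ref{lem:scaling} and Proposition~\ref{prop:criterion},
  it suffices to show that every $f\neq0$ is framed.
  Let $m(\xi)\coloneqq-i\sgn\xi_j$, which lies in $\cS_H^\R$,
  and let $n_j\coloneqq C_f^{-1/2}e_j$. By Plancherel's theorem,
  \[
    \int y\,\gamma(y)\big(m_f^\circ(D)\gamma\big)(y)\,dy
    =\int\zeta\,\sgn\langle n_j,\zeta\rangle\,e^{-|\zeta|^2}\,d\zeta,
  \]
  which is a positive multiple of $n_j$.
  So $\Pi_1(\gamma\cdot m(D)\gamma)$ is a positive multiple
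  of $\langle z,n_j\rangle$.
  As $n_1,\dots,n_d$ form a basis, $f$ is framed.

  Now assume that $\Lambda$ contains an axis, say the first.
  Then each symbol depends on $\xi_1$ only through its sign.
  The map $\beta(s)\coloneqq s-1/s$
  preserves the Lebesgue measure on $\R$ \citep{Boo57}.
  For non-real $\zeta$, the poles of
  \[
    \frac1{\beta(s)-\zeta}=\frac{s}{s^2-\zeta s-1}
  \]
  lie in the same half-plane as $\zeta$,
  because $\operatorname{Im}\beta(s)=(1+|s|^{-2})\operatorname{Im}s$.
  The functions $1/(s-\zeta)$ with $\zeta$ in one half-plane
  span a dense subspace of the Hardy space of the other.
  So composition with $\beta$ preserves both Hardy subspaces of $L^2(\R)$,
  and it commutes with $\sgn D$.
  Letting $\beta$ act on the first coordinate of $B$, we conclude that
  \[
    N(f\circ\beta)=(Nf)\circ\beta\qquad\text{for all }N\in\cN.
  \]
  Let $Tf\coloneqq v_f$ and $T0\coloneqq0$.
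  This map is continuous and $G$-equivariant by Lemma~\ref{lem:canonical}.
  If $f$ vanishes nowhere, then $T(f\circ\beta)$ is continuous and positive,
  whereas $(Tf)\circ\beta$ tends to zero as $x_1\to0$.
  So these two functions differ on an open set,
  and $T$ is not a limit of networks on the set $\{f,f\circ\beta\}$.
\end{proof}

A layer in the sense of \citet{BSR24} is an affine combination
of Riesz transforms $\mathcal R_j$ and of their products in pairs,
followed by a ReLU.
The identity is among these combinations, as $\sum_j\mathcal R_j^2=-1$.
We omit their batch normalization and final sigmoid,
and we consider the networks of such layers that take values in $L^2$.

\begin{corollary}[Riesz Networks]
  \label{cor:riesz}
  Riesz networks approximate every continuous
  translation- and dilation-equivariant map $L^2(\R^d,\R^r)\to L^2(\R^d,\R)$,
  uniformly on compact sets, if and only if $d\ge2$.
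\end{corollary}

\begin{proof}
  Here $\Lambda=\R\cdot(1,\dots,1)$, which contains an axis only for $d=1$.
  The operators $\mathcal R_j$ are skew-adjoint,
  and each element of $\cS_H$ is a Borel function
  of their symbols $-i\xi_j/|\xi|$.
  So the claim follows from Theorem~\ref{thm:scaling} and Remark~\ref{rem:few}.
  The obstruction for $d=1$ persists for arbitrary biases,
  since composition with $\beta$ commutes with all pointwise maps.
\end{proof}

\section{Other Inputs and Other Groups}
\label{sec:other}

In high dimensions, the restriction on the inputs in Theorem~\ref{thm:main}
cannot be dropped.
The following example is modeled on
the inequivalent Clifford systems of \citet{FKM81}.

\begin{proposition}
  For $H=\mathrm O(4,4)$ and $r=6$ the networks are not universal on $X$.
\end{proposition}

\begin{proof}
  We identify $B$ with the space $\mathbb H^2$ of pairs of quaternions and put
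  \[
    \eta(x_1,x_2)\coloneqq(s,t,\zeta)\coloneqq
    (|x_1|^2,|x_2|^2,\bar x_1x_2)\in\R^6,
    \qquad \eta'\coloneqq(s,t,\bar\zeta),
  \]
  so that $Q=s-t$.
  Given $s$ and $t$, the quaternion $\zeta$ is uniformly distributed on a sphere.
  Hence $\kappa\colon\phi\circ\eta\mapsto\phi\circ\eta'$ is an isometry
  of the subspace $Y\subseteq L^2(B)$ of functions of $\eta$.
  For the Euclidean gradient and Laplacian on $B$ we have
  $\Delta s=\Delta t=8$, $\Delta\zeta=0$, and
  \begin{gather*}
    |\nabla s|^2=4s,\qquad|\nabla t|^2=4t,\qquad
    \langle\nabla s,\nabla t\rangle=0,\\
    \langle\nabla s,\nabla\zeta_i\rangle=\langle\nabla t,\nabla\zeta_i\rangle
    =2\zeta_i,\qquad
    \langle\nabla\zeta_i,\nabla\zeta_j\rangle=(s+t)\delta_{ij}.
  \end{gather*}
  These equations also hold for $\bar\zeta$.
  So $\Delta$ preserves the polynomials $P$ in $\eta$,
  and it commutes with $\kappa$ on them.
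  Let $\gamma_0(x)\coloneqq e^{-|x|^2/2}$.
  The products $\gamma_0P$ are dense in $Y$,
  because the measure $\eta_*(\gamma_0^2dx)$ has a finite exponential moment.
  The Fourier transform of $\gamma_0P$ is
  $\gamma_0(\xi)(e^{\Delta/2}P)(-i\xi)$.
  Thus the Fourier transform preserves $Y$ and commutes with $\kappa$.
  As all symbols are functions of $s-t$, the same is true of all layers.
  For $f\coloneqq\gamma_0\eta$ and $f'\coloneqq\gamma_0\eta'$ we conclude that
  $\|Nf\|_2=\|Nf'\|_2$ for every network $N$.

  Suppose $f'=f\circ g$ for an affine map $g$.
  Then $g$ preserves $|x|^2\gamma_0$, so it is orthogonal.
  It also preserves $s$ and $t$, so $g=(g_1,g_2)$
  with $\overline{g_1x_1}\,g_2x_2=\bar x_2x_1$.
  With $A(x)\coloneqq\overline{g_1x}$ and $A'(y)\coloneqq g_2\bar y$
  this reads $A(x)A'(y)=yx$.
  In particular $A'(1)=A(1)^{-1}$, and therefore
  $xy=A(x)A'(1)A(1)A'(y)=yx$ for all quaternions, which is false.
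  So $f'\notin G.f$.
  Nor is $f'$ a limit of a sequence $g_j.f$,
  as Lemma~\ref{lem:canonical} would force $(g_j)$
  to have a convergent subsequence.
  Since $G$ acts isometrically on $X$, the map
  $T\varphi\coloneqq\operatorname{dist}(\varphi,G.f)\,\varphi_1$
  is continuous and equivariant.
  We have $Tf=0\neq Tf'$, so $T$ is not a limit of networks on $\{f,f'\}$.
\end{proof}

Our results are qualitative and provide no bounds on the size of the networks.
They also concern trivial bundles only.
Some groups require more than that:
for the group of all dilations and rotations in dimension $d\ge2$,
every scalar symbol is constant.
Non-trivial equivariant vector bundles,
as in \citet{CGW19} and \citet{Fluhr26},
are then needed to obtain any layer that is not pointwise.

\appendix

\section{Pairs of Laplacian Algebras}

Algebras of polynomials that contain $|z|^2$ and are closed under $\Delta$
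are the \emph{Laplacian algebras} of \citet{MR20},
who relate them to equidistant decompositions of spheres.
\citet{Rad12} proved homogeneity for singular Riemannian foliations of spheres
with leaves of dimension at most three.
We need a related statement about pairs of such algebras.
Its proof borrows the geometric viewpoint of these papers,
but not their results.

Let $\bA\subseteq\R[z_1,\dots,z_d]\times\R[z_1,\dots,z_d]$
be a unital subalgebra that contains $(|z|^2,|z|^2)$,
is closed under $\Delta\times\Delta$,
and is spanned by pairs of homogeneous polynomials of equal degree.
We write $y\sim y'$ if $P(y)=P'(y')$ for all $(P,P')\in\bA$.

\begin{proposition}
  \label{prop:rigidity}
  Let $z\sim z'$. Suppose that
  \begin{enumerate}[(i)]
  \item every linear form is the first entry of a pair of degree one in $\bA$, or
  \item $d\le4$.
  \end{enumerate}
  Then there is an $R\in\mathrm O(d)$ with $Rz=z'$
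  and $P'\circ R=P$ for all $(P,P')\in\bA$.
\end{proposition}

\begin{proof}
  The relation $\sim$ is invariant under simultaneous scaling, so $0\sim0$.
  The identity
  \begin{equation}
    \label{eq:gram}
    2\langle\nabla P_1,\nabla P_2\rangle
    =\Delta(P_1P_2)-P_1\Delta P_2-P_2\Delta P_1
  \end{equation}
  shows that $\bA$ is closed under inner products of gradients.
  For a standard Gaussian vector $Y$ and a polynomial $P$ we have
  \begin{equation}
    \label{eq:gauss}
    \mathbb E\big[P(Y)e^{\langle y,Y\rangle}\big]
    =e^{|y|^2/2}\,(e^{\Delta/2}P)(y).
  \end{equation}

  Assume (i). By \eqref{eq:gram} there is an $R\in\mathrm O(d)$
  with $P'\circ R=P$ for all pairs of degree one, and hence with $Rz=z'$.
  As $\bA$ is an algebra, it contains $(P,P\circ R^{-1})$ for every polynomial $P$.
  For $(P,P')\in\bA$ it thus contains $(0,F^2)$,
  where $F\coloneqq P'-P\circ R^{-1}$.
  Now \eqref{eq:gauss} and $0\sim0$ give $\mathbb E[F(Y)^2]=0$, so $F=0$.

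  From now on we assume (ii).

  \emph{Equidistance.}
  We choose a countable family of pairs spanning $\bA$ and collect their entries
  in two maps $\Psi,\Psi'\colon\R^d\to\R^\N$. Let $y\sim y'$.
  The mean of a polynomial $P$ over the sphere of radius $\varrho$ about $y$
  is $\sum_jc_j\varrho^{2j}\Delta^jP(y)$,
  with constants $c_j$ depending only on $d$.
  So the pushforwards along $\Psi$ and $\Psi'$ of the uniform measures
  on the spheres of radius $\varrho$ about $y$ and $y'$ have the same moments.
  These compactly supported measures therefore agree, and so do their supports.
  Thus
  \begin{equation}
    \label{eq:equidistant}
    \text{for each $x$ there is an $x'$ with $x\sim x'$ and $|x'-y'|=|x-y|$,}
  \end{equation}
  and likewise with the two sides exchanged.

  \emph{Reduction to regular points.}
  Let $k$ be the maximal dimension of the spaces
  $\{\nabla P(y)\mid(P,P')\in\bA\}$.
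  It is attained on a dense open set of points $y\neq0$, which we call regular.
  By \eqref{eq:equidistant}, the pair $(z,z')$ is a limit of related pairs
  whose first point is regular.
  As $\mathrm O(d)$ is compact, we may assume that $z$ is regular,
  and after scaling that $|z|=1$.
  Let $V$ and $V'$ be the spaces of all $\nabla P(z)$ and all $\nabla P'(z')$.
  By \eqref{eq:gram} there is an isometry $\iota\colon V\to V'$
  with $\iota\nabla P(z)=\nabla P'(z')$. In particular, $\iota z=z'$.
  Likewise the two dimensions agree at all related points,
  so by \eqref{eq:equidistant} the maximal dimension
  for the second entries is $k$ as well.

  \emph{A common local quotient.}
  We choose homogeneous pairs $(P_1,P_1'),\dots,(P_k,P_k')$,
  with $P_1=P_1'=|\cdot|^2$, whose gradients at $z$ and $z'$
  form bases of $V$ and $V'$.
  Let $\pi\coloneqq(P_1,\dots,P_k)$ and $\pi'\coloneqq(P_1',\dots,P_k')$.
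  By the maximality of $k$, for each $(P,P')\in\bA$
  we have $P=F\circ\pi$ near $z$ and $P'=F'\circ\pi'$ near $z'$
  with smooth $F$ and $F'$.
  As $\pi$ is open near $z$,
  \eqref{eq:equidistant} gives $F=F'$ near $\pi(z)$.
  Polynomial identities extend from open sets, so it suffices to find
  \begin{equation}
    \label{eq:goal}
    R\in\mathrm O(d)\text{ with }Rz=z'\text{ and }\pi'\circ R=\pi\text{ near }z.
  \end{equation}
  The functions $\langle\nabla P_i,\nabla P_j\rangle$
  descend to the inverse of a Riemannian metric near $\pi(z)$,
  for which both $\pi$ and $\pi'$ are Riemannian submersions.
  For $y\in V$, the lines $z+sy$ and $z'+s\iota y$ start horizontally.
  So they project to geodesics, and these have the same initial velocity.
  Hence $z+y\sim z'+\iota y$ for small $y\in V$.
  As $z\in V$ and $\sim$ is given by polynomial equations,
  \begin{equation}
    \label{eq:horizontal}
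    y\sim\iota y\qquad\text{for all }y\in V.
  \end{equation}

  \emph{The cases $k=1$ and $k=d$.}
  If $k=1$, then any $R\in\mathrm O(d)$ with $Rz=z'$ satisfies \eqref{eq:goal}.
  If $k=d$, then $R\coloneqq\iota$ does by \eqref{eq:horizontal}.

  \emph{The case $k=d-1$.}
  Let $R_+$ and $R_-$ be the two orthogonal extensions of $\iota$.
  By \eqref{eq:gauss} and \eqref{eq:horizontal} we have
  $\mathbb E[P(Y)e^{\langle y,Y\rangle}]
  =\mathbb E[P'(Y)e^{\langle\iota y,Y\rangle}]$
  for $y\in V$ and $(P,P')\in\bA$.
  Differentiating at $y=0$, we see that
  \[
    \big(\Psi(Y),\iota\pr_VY\big)
    \quad\text{and}\quad
    \big(\Psi'(Y),\pr_{V'}Y\big)
  \]
  have the same moments.
  By homogeneity this remains true for $Y$ uniform on the unit sphere,
  and then the two distributions have the same support.
  So for each unit vector $y$ there is a unit vector $y'$
  with $y\sim y'$ and $\pr_{V'}y'=\iota\pr_Vy$,
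  which means $y'=R_+y$ or $y'=R_-y$.
  Thus $\R^d$ is the union of the two algebraic sets $\{y\mid y\sim R_\pm y\}$,
  and one of them is all of $\R^d$.

  \emph{The case $d=4$ and $k=2$.}
  Let $n$ be the degree of $P_2$.
  The restriction of $P_2$ to $S^3$ has a non-zero gradient at $z$.
  The squared norm of its gradient is $|\nabla P_2|^2-n^2P_2^2$,
  and its Laplacian is $\Delta P_2-n(n+2)P_2$.
  Near $z$, both are functions of $P_2$,
  and the same functions occur for $P_2'$ near $z'$.
  So the level surfaces are parallel,
  and the sum $\kappa_1+\kappa_2$ of their principal curvatures
  is a function of the signed distance from the level through $z$ or $z'$,
  the same function on both sides.
  By the Riccati equation its derivative is $\kappa_1^2+\kappa_2^2+2$.
  Hence the level surfaces through $z$ and $z'$, co-oriented by the gradients,
  have the same constant principal curvatures.
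  A surface in $S^3$ with constant principal curvatures
  is locally a round sphere or a product of two circles \citep{Car38}.
  These co-oriented surfaces are homogeneous,
  and their principal curvatures determine them up to congruence.
  So some $R\in\mathrm O(4)$ with $Rz=z'$
  matches the two co-oriented level surfaces near $z$.
  As $P_2$ and $P_2'$ are the same function of the signed distance,
  we have $P_2'\circ R=P_2$ near $z$ on $S^3$.
  By homogeneity we obtain \eqref{eq:goal}.
  For $d\le4$ there are no other cases.
\end{proof}

\end{document}
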